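# DUALITY IN QUADRATIC PROGRAMMING BY INDUCTION ON THE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorn's duality theorem for convex quadratic programs with linear constraints is proved, together with its converse, from one identity and an induction on the number of inequalities. Linear programming duality, Farkas' lemma, the Kuhn–Tucker theorem and separation theorems are not used.

**1. Introduction.** Dorn [1] showed that if a convex quadratic program with linear constraints, or its dual, has a solution, then both do and the optimal values agree. He deduced this from the duality theorem of linear programming. The other usual derivation, which he attributes to Dennis, starts from the Kuhn–Tucker theorem [2]. In both, the difficult step lies in the theorem quoted, which is ordinarily obtained from Farkas' lemma.

In Sec. 5 the theorem is proved directly. When all constraints are equations it is a matter of linear algebra. An inequality can always be either discarded or made into an equation without disturbing a given solution. In the second case one sign must be checked, and the identity that proves weak duality also gives that sign.

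The ingredients have precedents. The closest is Bartl's short proof of Farkas' lemma [3] (see also [4]), from which the two cases of the induction are adapted: either an inequality is superfluous, or a point violating it alone fixes the sign of its multiplier. Loomis [5] proved the minimax theorem by discarding slack constraints, and Conforti, Di Summa and Zambelli reduced Farkas' lemma to linear equations; both proofs are presented in [6]. Theil and van de Panne [7] solved strictly concave programs by turning violated inequalities into equations. Fukuda and Terlaky [8] gave an inductive proof of a duality theorem for linear complementarity. The identity of Sec. 4 is standard.

The contribution here is to run the induction on Dorn's theorem itself, so that no preliminary theorem on inequalities is needed. Section 7 compares the result with the shortest earlier route known to the author.

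**2. Notation.** Vectors are real, finite-dimensional columns, and a prime marks a transpose. The column formed by placing $x$ above $y$ is written $(x,y)$. Vectors are compared componentwise. A point is *admissible* for a problem if it meets the constraints, and is a *solution* if it is also optimal.

**3. Linear equations as constraints.** Lagrange's rule is needed only in the following form.

*Let $z_0$ minimize a quadratic function $\varphi(z)$ subject to $(Bz-d)_k=0$ for all $k$ in a set $K$. Then*

$$\nabla\varphi(z_0)=B'w\quad\text{for some } w \text{ whose components outside } K \text{ are zero.} \tag{3.1}$$

Indeed, let $L$ be the span of the rows of $B$ indexed by $K$. If $h$ is orthogonal to $L$, the whole line $z_0+\lambda h$ is admissible, so $h'\nabla\varphi(z_0)=0$. Hence $\nabla\varphi(z_0)$ lies in $L^{\perp\perp}=L$.

**4. A class of quadratic programs.** Let $C$ be a symmetric, positive semi-definite $n\times n$ matrix, $A$ an $m\times n$ matrix, $p$ an $n$-vector and $b$ an $m$-vector. For $n$-vectors $x,u$ and an $m$-vector $v$, put

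$$f(x)=\tfrac12x'Cx+p'x,\qquad g(u,v)=-\tfrac12u'Cu+b'v,$$

$$r(x)=(x,\;Ax-b),\qquad s(u,v)=(p+Cu-A'v,\;v).$$

The functions $f$ and $-g$ are convex. Dorn's primal problem is to minimize $f$ subject to $r\ge0$, and his dual is to maximize $g$ subject to $s\ge0$.

To allow for equations, divide the indices $1,\dots,n+m$ into three disjoint sets $N,R,S$, any of which may be empty. Problem I is

$$\text{Minimize } f(x)\quad\text{subject to}\quad r_k\ge0\ \ (k\in N),\qquad r_k=0\ \ (k\in R),$$

and Problem II is

$$\text{Maximize } g(u,v)\quad\text{subject to}\quad s_k\ge0\ \ (k\in N),\qquad s_k=0\ \ (k\in S).$$

Dorn's pair is the case in which $R$ and $S$ are empty.

**Lemma.** *For all $x,u,v$,*

$$f(x)-g(u,v)=\tfrac12(x-u)'C(x-u)+\sum_k r_k(x)\,s_k(u,v). \tag{4.1}$$

*Consequently, if $x$ and $(u,v)$ are admissible and $f(x)=g(u,v)$, then both are solutions.*

*Proof.* The sum equals $p'x+x'Cu-b'v$, and adding the quadratic term gives (4.1). At admissible points every term on the right is non-negative, so no admissible value of $g$ exceeds an admissible value of $f$. ∎

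**5. The duality theorem.** Let $C$ be symmetric and positive semi-definite, as above, and let the division $N,R,S$ be arbitrary.

**Theorem (Dorn).** *(i) If $x_0$ solves Problem I, then Problem II has a solution $(u_0,v_0)$ with $u_0=x_0$. (ii) If $(u_0,v_0)$ solves Problem II, then Problem I has a solution $x_0$ with $Cx_0=Cu_0$. In both cases*

$$f(x_0)=g(u_0,v_0). \tag{5.1}$$

*Proof.* By the lemma, it is enough to find an *admissible* point of the stated form that satisfies (5.1). The proof is by induction on the size of $N$.

(A) Let $N$ be empty. For (i), apply (3.1) to $f$. It gives a vector $(t,v_0)$, zero on $S$, with

$$Cx_0+p=t+A'v_0 .$$

Taking $u_0=x_0$, this says that $s(u_0,v_0)=(t,v_0)$, so $(u_0,v_0)$ is admissible.

For (ii), apply (3.1) to $-g$. It gives a vector $(x_0,t)$, zero on $R$, with

$$Cu_0=Cx_0,\qquad -b=-Ax_0+t .$$

Thus $r(x_0)=(x_0,t)$, so $x_0$ is admissible.

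In both cases every term on the right of (4.1) vanishes, and (5.1) follows.

(B) Let $k\in N$, and let $x_0$ solve Problem I.

Suppose first that $x_0$ remains a solution when the constraint $r_k\ge0$ is discarded. Move $k$ from $N$ to $S$. The induction hypothesis supplies a point $(x_0,v_0)$ satisfying (5.1). It has $s_k=0$, so it is admissible for the original Problem II.

Otherwise some $x$ meets all the other constraints and has $f(x)<f(x_0)$. Necessarily $r_k(x)<0$, so $r_k$ vanishes at some point of the segment from $x_0$ to $x$, and that point is admissible. By convexity $f<f(x_0)$ on the whole segment except at $x_0$. The point is therefore $x_0$, that is, $r_k(x_0)=0$.

Hence $x_0$ remains a solution when $k$ is moved from $N$ to $R$. The induction hypothesis supplies a point $(x_0,v_0)$ that satisfies (5.1) and every constraint of the original Problem II except possibly $s_k\ge0$. Apply (4.1) to $x$ and $(x_0,v_0)$. All terms on the right other than the $k$th product are non-negative, so

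$$r_k(x)\,s_k(x_0,v_0)\;\le\; f(x)-g(x_0,v_0)\;=\;f(x)-f(x_0)\;<\;0. \tag{5.2}$$

Since $r_k(x)<0$, it follows that $s_k(x_0,v_0)>0$. This proves (i).

The step for (ii) is the same, with $f,r,R$ and $-g,s,S$ interchanged. Explicitly, if $(u_0,v_0)$ remains a solution without $s_k\ge0$, move $k$ to $R$, and the point $x_0$ supplied by induction has $r_k=0$. Otherwise some $(u,v)$ meets the other constraints and has $g(u,v)>g(u_0,v_0)$. As before, $s_k(u,v)<0=s_k(u_0,v_0)$. Move $k$ to $S$. The point $x_0$ supplied by induction satisfies

$$r_k(x_0)\,s_k(u,v)\le f(x_0)-g(u,v)<0,$$

so $r_k(x_0)>0$. In either case $x_0$ is admissible, and it has $Cx_0=Cu_0$ and satisfies (5.1) by the induction hypothesis. ∎

**6. Other classes of problems.** The four types listed in [1, Sec. 7] are all instances of the theorem just proved. With $J=\{1,\dots,n\}$ and $M=\{n+1,\dots,n+m\}$, they are as follows.

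| Type | $R$ | $S$ | Primal constraints | Dual constraints |
|---|---|---|---|---|
| I | empty | empty | $Ax\ge b,\ x\ge0$ | $A'v-Cu\le p,\ v\ge0$ |
| II | empty | $J$ | $Ax\ge b$ | $A'v-Cu=p,\ v\ge0$ |
| III | $M$ | empty | $Ax=b,\ x\ge0$ | $A'v-Cu\le p$ |
| IV | $M$ | $J$ | $Ax=b$ | $A'v-Cu=p$ |

Type I is the main theorem of [1], with no added assumption of rank, boundedness or strict feasibility. Taking $C=0$ gives the duality theorem of linear programming, which was the starting point in [1].

**7. Comparison with earlier proofs.** A proof that quotes linear duality or the Kuhn–Tucker theorem must be counted together with a proof of what it quotes. On that basis, the shortest earlier route known to the author has four stages:

1. Prove Farkas' lemma, for example by Bartl's induction [3].
2. Linearize at the solution, select the active constraints, show that no admissible direction is one of descent, and apply Farkas' lemma to obtain the Kuhn–Tucker conditions.
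3. For each of the two problems, convert these conditions into an admissible point of the other, and use complementary slackness to equate the values.
4. Prove weak duality.

In the present proof the lemma is stage 4. Part (A) is stage 3 for equations alone, where there are no signs or slackness conditions to check. Stages 1 and 2 are together replaced by the remark of Sec. 3 and part (B), whose only computation, (5.2), is a second use of the lemma. No linearized problem or cone of admissible directions appears.

The inductive step is also lighter than that of stage 1. There the linear forms are projected along the violating point, and a new multiplier is computed from those of the projected system. Here $A,b,C,p$ and the given solution never change. One index is moved, and the point supplied by the induction hypothesis is already the answer.
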